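# Ising ferromagnets on small worlds: a Curie–Weiss comparison for arbitrary sparse substrates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social and biological networks combine a structured substrate with random long-range ties, which may be single shortcuts or whole groups of agents sharing a trait. It is widely expected that such ties act on an imitative system like a weak all-to-all coupling.

We prove a quantitative form of this expectation. The substrate is any sequence of ferromagnetic graphs with a locally finite local limit, and the sizes of the random groups have a finite fourth moment. At every temperature and nonnegative field, the quenched magnetization lies between $M_*/C$ and $M_*$. Here $M_*$ solves the self-consistency equation of the substrate with an explicit Curie–Weiss coupling. The constant $C$ depends neither on the substrate, nor on the density of ties, nor on the distance from criticality. For shortcuts of strength $J$ one can take $C=e^{13\beta J}$.

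This gives the exact critical line and paramagnetic susceptibility, and shows that a transition at a finite positive temperature is always continuous. Over vertex-transitive substrates of bounded degree, including $\mathbb Z^d$ in every dimension, the magnetization, critical isotherm and paramagnetic susceptibility have mean-field exponents. Over $\mathbb Z^d$, the two magnetizations agree to relative error $o(1)$ as the density of ties vanishes, uniformly across the critical region.

## 1. Introduction to small-world ferromagnets

This section reviews earlier work and describes the results. Section 2 defines the model and Section 3 identifies the local structure of its network. Section 4 contains the theorems and their proofs, and Section 5 lists what remains open.

Watts and Strogatz [2] showed that a few random links give a clustered network short distances, and Newman and Watts [3] studied the variant in which the links are added to a lattice. When the lattice is a ring, the Ising model on this network can be treated with replicas and transfer matrices, and its transition is of mean-field type [4, 5]. Simulations suggest the same in two and three dimensions [6]. Hastings [7] explained this by replacing the shortcuts with a uniform long-range coupling, and derived scaling laws for rare shortcuts. Ostilli and Mendes [8] proposed an effective field equation of this kind for a general substrate. For shortcuts, equation (2.2) below and the critical condition it implies are theirs. These arguments do not bound the error of the replacement in the ordered phase.

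Barra and Agliari [1] reached small worlds by another route. They gave each agent a string of binary traits and coupled agents through the Hebb rule, so that each trait creates a clique. From a replica symmetric computation they concluded that dilution of any kind only weakens the coupling and leaves the nature of the transition intact.

Rigorous results mostly require a tree or a symmetry. Dembo and Montanari [9] solved the ferromagnet on locally tree-like random graphs, and Dommers, Giardinà and van der Hofstad [10] found its critical exponents. On nonamenable transitive graphs, Schonmann [11] obtained mean-field exponents under a strong expansion condition, and Hutchcroft [12] proved continuity of the transition in the unimodular case. A cubic lattice with random shortcuts is neither tree-like nor transitive, and we know of no earlier proof of its critical exponents.

Our question is therefore how far the magnetization of a small world can be from that of its substrate with a Curie–Weiss coupling. Under the assumptions of Section 2, we obtain the following answers.

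- The two magnetizations differ by at most a constant factor, which is the same for all substrates and all densities of ties (Theorem 1).
- The critical lines and paramagnetic susceptibilities coincide. At a finite positive critical temperature the transition is continuous (Theorem 2).
- The exponents are mean-field if the substrate has bounded weighted degrees and its local susceptibility has a fourth moment slightly beyond the critical point. Transitivity implies the moment condition (Theorem 3).
- For a transitive substrate whose own spontaneous magnetization is continuous, the factor tends to one as the ties become rare (Theorem 4).

The difficulty is that near the critical point a small error in the self-consistency equation causes a large relative error in its solution. We bound the magnetization lost through the randomness of the ties. We then show, using the Lee–Yang theorem, that the nonlinear response of any substrate is strong enough to absorb this loss.

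## 2. The model: Definitions

There are $V$ agents, with spins $\sigma_i=\pm1$.

**Substrate.** Let $G_V$ be a graph on the agents with edge weights $J^0_{ij}>0$. We assume that $G_V$, seen from a uniform vertex, converges in the local weak sense [13] to a random connected, locally finite, weighted rooted graph $(G,o)$. No bound on degrees or weights is assumed unless stated. We say that the substrate has *bounded degree* if $\sum_jJ^0_{ij}\le D$ for all $i$ and $V$.

**Traits.** Fix $\alpha>0$. There are $L=\lfloor\alpha V\rfloor$ independent traits, and $\xi_i^\mu\in\{0,1\}$ indicates whether agent $i$ holds trait $\mu$. A trait has a random number $N_V$ of holders, chosen uniformly. We assume that $N_V\to N$ in law and $\mathbb EN_V\to\mathbb EN$, with
$$\mathbb EN^4<\infty,\qquad \mathbb P(N\ge2)>0 .$$
The case $N\equiv2$ gives random *shortcuts*. An empty substrate with $N_V\sim\mathrm{Bin}(V,\gamma/2V)$ is the model of [1] at finite connectivity.

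**Gibbs measure.** Fix $J>0$. For $\beta>0$ put $K=\beta J$, and give $\sigma$ the weight
$$\exp\Big(\beta\sum_{ij\in G_V}J^0_{ij}\sigma_i\sigma_j+K\sum_{i<j}\sum_{\mu=1}^L\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j+h\sum_i\sigma_i\Big).$$
For $h>0$ the quenched magnetization is
$$M(\beta,h)=\lim_{V\to\infty}\frac1V\sum_i\mathbb E\langle\sigma_i\rangle .$$
The limit exists by Section 4.2. Let $M_G(\beta,h)$ be the same quantity for the substrate alone, and let
$$\chi_G(\beta)=\lim_{h\downarrow0}\frac{M_G(\beta,h)}h\in[1,\infty].$$
All magnetizations at $h=0$ are defined as limits $h\downarrow0$. We often omit $\beta$ from the notation.

**Effective coupling.** An agent holds on average $c=\alpha\mathbb EN$ traits. Let $n$ be the number of other holders of one of them:
$$\mathbb P(n=j)=(j+1)\,\mathbb P(N=j+1)/\mathbb EN .$$
Then $\mathbb En^3<\infty$. Let $g_n$ be the zero-field correlation of two distinct spins in an isolated clique of $n+1$ spins with coupling $K$, with $g_0=0$. Define
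$$\kappa=c\,\mathbb E[n\,g_n].\tag{2.1}$$
For shortcuts, $\kappa=c\tanh K$.

Finally, let $M_*(\beta,h)$ be the largest solution of
$$M_*=M_G(\beta,\,h+\kappa M_*).\tag{2.2}$$
This is the usual self-consistency equation for the substrate with an added coupling $\kappa/V$ between all pairs.

We write $f\lesssim g$ if $f/g$ is bounded, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

## 3. The emergent network

Define a random rooted graph $(\mathcal W,o)$ recursively. Start from $(G,o)$ and attach to each vertex an independent Poisson$(c)$ number of cliques. Each clique contains that vertex and an independent number $n$ of new vertices. Each new vertex is the root of an independent copy of $\mathcal W$.

**Lemma 3.1.** *The full network, seen from a uniform agent, converges locally in law to $(\mathcal W,o)$.*

*Proof.* Explore the ball of radius $\ell$ around the root. On examining an agent, reveal its neighbours in $G_V$, its traits, and their other holders. Suppose that boundedly many agents and traits have been met so far.

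The remaining traits are independent, and are known only to avoid the agents already examined. Each contains the current agent with probability $(\mathbb EN+o(1))/V$, because the $N_V$ are uniformly integrable. Given that it does, its size is asymptotically distributed as $n+1$. So the number of new traits is asymptotically Poisson$(c)$.

The other holders are uniform among the unexamined agents. Their neighbourhoods in $G_V$ therefore converge to those of independent copies of $(G,o)$. With probability tending to one these avoid the explored region and each other, since the $2\ell$-neighbourhoods in $G_V$ of the agents met have tight sizes. The ball of radius $\ell$ in $\mathcal W$ is almost surely finite, so induction on the steps proves the claim. ∎

The graph $\mathcal W$ retains every cycle of the substrate. Only the arrangement of the copies of $G$ and of the cliques is tree-like.

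## 4. Thermodynamics

We use the following classical facts about finite ferromagnets with nonnegative fields. Write $\Gamma_{xy}=\langle\sigma_x\sigma_y\rangle-\langle\sigma_x\rangle\langle\sigma_y\rangle$.

- **Griffiths.** Expectations of products of spins are nonnegative, and nondecreasing in all fields and couplings.
- **GHS [14].** Each $\Gamma_{xy}\ge0$ is nonincreasing in every field. Equivalently, $\mathrm{Cov}(\sigma_x,\sigma_y\sigma_z)\le\langle\sigma_y\rangle\Gamma_{xz}+\langle\sigma_z\rangle\Gamma_{xy}$. In particular, magnetizations are concave in a uniform field.
- **Lee–Yang [15].** With couplings $K_e\ge0$, the polynomial $Z=\sum_{S}\prod_{x\in S}z_x\prod_{e\in\partial S}e^{-2K_e}$ does not vanish when all $|z_x|<1$.
- **Tree bound [16].** At zero field the fourth cumulant satisfies $|U_4(x_1,\dots,x_4)|\le2\sum_v\prod_{i=1}^4\langle\sigma_{x_i}\sigma_v\rangle$.

We also use three facts about a Poisson process with finite intensity $\lambda\pi$ [17, Chapters 18–20]. Let $F$ be a bounded function of the process, and let $\nabla_pF$ be its change when a point $p$ is added. The first two facts are
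$$\frac{d}{d\lambda}\mathbb EF=\int\mathbb E\,\nabla_pF\,\pi(dp),\qquad \mathrm{Var}\,F\le\lambda\int\mathbb E(\nabla_pF)^2\,\pi(dp).\tag{4.1}$$
The third is Harris's inequality: an increasing and a decreasing function have nonpositive covariance.

### 4.1 Locality and saturation through the Lee–Yang theorem

Deriving inequalities from Lee–Yang zeros goes back to Newman [18]. Part (a) below is the Taylor truncation argument familiar from approximate counting [19].

**Lemma 4.1.**

(a) *Suppose two finite rooted ferromagnets have all fields at least $h>0$, and agree, with their couplings and fields, on the ball of radius $\ell$. Then their root magnetizations differ by at most $4e^{-2h(\ell+1)}/(1-e^{-2h})$.*

(b) *Let $m_o(w)$ be the root magnetization of a finite ferromagnet in uniform field $w$. Then $S(v)=m_o(\sqrt v)/\sqrt v$ is convex and decreasing on $(0,\infty)$.*

*Proof.* Write the fields as $w+a_x$ with $a_x\ge0$. Put $z=e^{-2w}$ and $z_x=ze^{-2a_x}$, and split $Z=Z^++Z^-$ according to the root spin.

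Let $|z|<1$. Multiplying $z_o$ by any $\zeta$ with $|\zeta|\le1$, Lee–Yang gives $Z^++\zeta Z^-\ne0$. Hence $|Z^-|<|Z^+|$. So $m_o=(Z^+-Z^-)/(Z^++Z^-)$ has positive real part in the disc, and equals $1$ at $z=0$. By Herglotz's theorem there is a probability measure $\varpi$ with
$$m_o=\int\frac{e^{i\varphi}+z}{e^{i\varphi}-z}\,\varpi(d\varphi).$$
In particular, the Taylor coefficients of $m_o$ have modulus at most $2$.

Now $m_o=1-2z_o\partial_{z_o}\log Z$. If the variables outside a set $T$ are put to zero, $Z$ factorizes over the connected components of $T$ and involves only edges meeting $T$. So every monomial of $\log Z$ has connected support, and the coefficient of $z^j$ in $m_o$ depends only on the ball of radius $j$. Taking $w=h$ and summing over $j>\ell$ proves (a).

For (b), take $a_x=0$ and real $w>0$. The real part of the kernel is
$$\frac{\sinh2w}{\cosh2w-\cos\varphi}=\sum_{j\in\mathbb Z}\frac{w}{w^2+(\varphi/2+\pi j)^2}.$$
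Thus $S$ is a positive mixture of functions $1/(v+y^2)$. ∎

By (a), the root magnetization in fields at least $h$ is well defined on every locally finite graph. It is continuous in $\beta$ and in the local topology, with weights and fields as marks. Part (b) passes to the limit.

From now on $m_o(w)$ refers to $(G,o)$, so that $M_G(w)=\mathbb E\,m_o(w)$. Exchanging monotone limits gives
$$\chi_o:=\lim_{w\downarrow0}\frac{m_o(w)}w=\sum_v\langle\sigma_o\sigma_v\rangle,\qquad \chi_G=\mathbb E\chi_o,$$
where the correlations are those of the free zero-field state of $G$.

**Lemma 4.2 (saturation).** *Let $m=m_o(w)$, $0<\eta<1$ and $\Lambda>1$, and suppose $m_o(\Lambda w)\le\eta\Lambda m$. Then for every $C\ge1$,*
$$\frac{m_o(Cw)}C\le m\Big[1-(1-\eta)\min\Big\{1,\frac{C^2-1}{\Lambda^2}\Big\}\Big].\tag{4.2}$$
*The hypothesis always holds for $\Lambda=1/(\eta m)$. Moreover, if $\chi_o<\infty$, then*
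$$\frac{m^3}8\le\frac{\chi_ow}2\min\Big\{1,\frac{\chi_o^2w^2}4\Big\}\le\chi_ow-m\le\frac{w^3}3\sum_v\langle\sigma_o\sigma_v\rangle\chi_v^3 .\tag{4.3}$$

*Proof.* The hypothesis says that $S(\Lambda^2w^2)\le\eta S(w^2)$. For $C\ge\Lambda$, (4.2) follows from monotonicity of $S$. For $C<\Lambda$, bound $S$ by its chord on $[w^2,\Lambda^2w^2]$. The choice $\Lambda=1/(\eta m)$ works because $m_o\le1$.

In (4.3), the first inequality uses $m\le\min\{1,\chi_ow\}$. The second is the same chord argument, with $S(0+)=\chi_o$ and $S(4/\chi_o^2)\le\chi_o/2$. For the third, on a finite subgraph $S$ lies above its tangent at $0$, whose slope is $\frac16\sum_{x,y,z}U_4(o,x,y,z)$. Apply the tree bound and let the subgraph increase to $G$. ∎

### 4.2 The order parameters

Fix $h>0$ and let $X$ be the root magnetization of $\mathcal W$. By Lemmas 3.1 and 4.1, the limit defining $M$ exists and equals $\mathbb EX$. Our two order parameters are
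$$M=\mathbb EX,\qquad \rho=\mathbb EX^2/M\in[M,1].$$

The law of $X$ satisfies a cavity equation, of the type used heuristically for networks of motifs in [20]. Consider a clique on $\{0,\dots,n\}$, attached to $G$ at vertex $0$. Summing over the copy of $\mathcal W$ rooted at $j\ge1$ leaves a factor proportional to $1+X_j\sigma_j$, where the $X_j$ are independent copies of $X$. Summing over the clique then leaves a factor proportional to $1+t\sigma_0$, with
$$t=\frac{\langle\sigma_0\prod_{j=1}^n(1+X_j\sigma_j)\rangle}{\langle\prod_{j=1}^n(1+X_j\sigma_j)\rangle}\in[0,1).\tag{4.4}$$
The brackets here refer to the isolated clique at zero field.

Let $\nu$ be $c$ times the law of $t$. Then $X$ is the root magnetization of $G$ in the **Poisson field** $(h,\nu)$: each vertex independently receives the field $h+\sum\operatorname{artanh}t$, summed over a Poisson process of intensity $\nu$. To justify this on the infinite graph, keep a ball of radius $\ell$ in $G$ and balls of radius $\ell'$ in the copies attached to it. Let $\ell'\to\infty$ and then $\ell\to\infty$, using Lemma 4.1(a).

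We need only two moments of $\nu$:
$$b=\int t\,\nu(dt)>0,\qquad r=\frac1b\int t^2\,\nu(dt)<1 .$$
We will also use an elementary identity. Multiplying a Gibbs weight by $1+t\sigma_y$ increases $\langle\sigma_x\rangle$ by exactly
$$\frac{t\,\Gamma_{xy}}{1+t\langle\sigma_y\rangle}.\tag{4.5}$$

**Lemma 4.3.** *Put $q=\mathbb E[ng_n^2]/\mathbb E[ng_n]<1$ and $B=\mathbb E[n^2(n-1)g_n]/\mathbb E[ng_n]<\infty$. Then*
$$\kappa M(1-B\rho M)\le b\le\kappa M,\qquad br\le\kappa M(q\rho+BM).\tag{4.6}$$
*For shortcuts, $q=\tanh K$ and $B=0$.*

*Proof.* Insert the factors in (4.4) one at a time. By (4.5) and GHS, $t\le g_n\sum_jX_j$. This gives $b\le\kappa M$, and also
$$\mathbb E[t^2\mid n]\le g_n^2\big(n\rho M+n(n-1)M^2\big),$$
which implies the bound on $br$.

For the lower bound, expand the products in (4.4). By Griffiths, the numerator is at least $g_n\sum_lX_l$. Odd correlations vanish and even ones are at most $1$, so the denominator is at most $\prod_{i<j}(1+X_iX_j)$. Hence
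$$t\ge g_n\sum_lX_l\Big(1-\sum_{i<j}X_iX_j\Big).$$
Now average, using $\mathbb E[X_lX_iX_j]\le\rho M^2$ for $i<j$. ∎

### 4.3 The sum rule

We now compare a Poisson field with the uniform field $h+b$, by interpolating between them.

**Proposition 4.4.** *Let $m=m_o(h+b)$. Then*
$$\mathbb E\big[m\,(1-\min\{r,2rm\})\big]\le\mathbb EX\le\mathbb Em,\tag{4.7}$$
$$\mathbb EX^2\le\mathbb Em^2+r\,\mathbb EX .\tag{4.8}$$

*Proof.* Keep $\nu$ fixed. By Lemma 4.1(a), it suffices to prove the inequalities for a finite graph with a uniform root, and then pass to the limit along $G_V$.

Place the finite graph in the Poisson field $(u,\lambda\nu)$. Let $X_x$ be the magnetization at $x$, and let $R_x=\sum_y\Gamma_{xy}$. Bars denote averages over the field, and $m_x=\bar X_x(h+b,0)$. By (4.1) and (4.5),
$$\partial_u\bar X_x=\bar R_x,\qquad \partial_\lambda\bar X_x=\sum_y\mathbb E\big[\Gamma_{xy}\,\phi(X_y)\big],\qquad \phi(z)=\int\frac{t\,\nu(dt)}{1+zt}.\tag{4.9}$$
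Jensen's inequality for the probability measure $t\,\nu(dt)/b$ gives
$$\frac b{1+rz}\le\phi(z)\le b .$$
By Griffiths and GHS, both derivatives in (4.9) are nonincreasing in $u$ and $\lambda$.

*Upper bound.* Follow the path $(u,\lambda)=(h+(1-s)b,\,s)$ for $0\le s\le1$. Since $\phi\le b$, each $\bar X_x$ is nonincreasing along the path. So $\bar X_x\le m_x$ throughout, which proves the upper bound in (4.7).

*Lower bound.* Sum (4.9) over $x$ and use the symmetry of $\Gamma$. This gives the sum rule
$$\sum_x\bar X_x(h,1)=\sum_xm_x-\int_0^1\sum_y\mathbb E\big[R_y\,(b-\phi(X_y))\big]\,ds .\tag{4.10}$$
Adding a Poisson point decreases $R_y$ and increases $X_y$. So the inequalities of Harris and Jensen give
$$\mathbb E\big[R_y(b-\phi(X_y))\big]\le b\,\mathbb E\Big[R_y\frac{rX_y}{1+rX_y}\Big]\le b\bar R_y\,\frac{r\bar X_y}{1+r\bar X_y}.$$
To bound $\bar R_y$, integrate (4.9) along the segment from $(0,0)$, where $\bar X_y=0$, to the current point $(u,s)$. Since $\bar R_y$ is nonincreasing on this segment,
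$$\bar X_y\ge\Big(u+\frac{sb}{1+r}\Big)\bar R_y\ge\frac{b\,\bar R_y}{1+r}.$$
The function $z^2/(1+rz)$ is increasing, and $\bar X_y\le m_y$. So the $y$-th term in the integrand of (4.10) is at most
$$\frac{r(1+r)m_y^2}{1+rm_y}\le m_y\min\{r,2rm_y\}.$$
This proves (4.7).

*Second moment.* The increment (4.5) is at most $t$, so its square is at most $t^2\Gamma_{xy}/(1+tX_y)$. The functions $t$ and $1/(1+zt)$ are oppositely monotone in $t$. Chebyshev's association inequality for $t\,\nu(dt)/b$ therefore gives
$$\int\frac{t^2\,\nu(dt)}{1+zt}\le r\phi(z).$$
By (4.1) and concavity in $\lambda$,
$$\mathrm{Var}\,X_x\le r\,\partial_\lambda\bar X_x(h,1)\le r\bar X_x(h,1).$$
Add $\bar X_x^2\le m_x^2$ and average over $x$. ∎

### 4.4 Comparison with a Curie–Weiss coupling

The next lemma shows that a loss of the form (4.7) is covered by saturation, whatever the distribution of the local magnetizations.

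**Lemma 4.5.** *Let $m=m_o(w)$ and $\mu=\mathbb Em^2/\mathbb Em$. Suppose that $0\le\vartheta<1$, $A>0$ and $0\le a\le\min\{2,A\mu\}$. If $C\ge1$ and*
$$C^2\ge1+\frac{25A}{2(1-\vartheta)^3},$$
*then $M_G(Cw)/C\le\mathbb E\big[m\,(1-\min\{\vartheta,am\})\big]$.*

*Proof.* Put $\eta=(1-\vartheta)/2$ and $P=(1-\eta)\eta^2(C^2-1)$, so that $P\ge25A/(32\eta)$. By (4.2) with $\Lambda=1/(\eta m)$,
$$m_o(Cw)/C\le m\,\big(1-\min\{1-\eta,Pm^2\}\big).$$
Put $\epsilon=\eta a/2\le\min\{\eta,a/4\}$. We claim that
$$\min\{1-\eta,Pm^2\}\ge\min\{\vartheta,am\}+\epsilon(m-\mu).$$
Indeed, $1-\eta=\vartheta+\eta\ge\vartheta+\epsilon(m-\mu)$, and
$$Pm^2+\epsilon\mu\ge2m\sqrt{P\epsilon\mu}\ge\tfrac54am\ge(a+\epsilon)m .$$
Multiply the claim by $m$ and average. The last term disappears, because $\mathbb E[m(m-\mu)]=0$. ∎

**Theorem 1.** *There is a constant $C\ge1$, depending only on $K$ and the law of $N$, such that for every substrate as in Section 2, every $\alpha>0$ and every $h\ge0$,*
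$$\frac{M_*(\beta,h)}C\le\frac{M_*(\beta,Ch)}C\le M(\beta,h)\le M_*(\beta,h).\tag{4.11}$$
*The constant is bounded for $K$ in compact subsets of $(0,\infty)$. For shortcuts one can take $C=e^{13K}$.*

*Proof.* Let $h>0$ and $w=h+\kappa M$. We will prove that
$$M_G(Cw)/C\le M\le M_G(w).\tag{4.12}$$

This suffices. By concavity, $y\mapsto M_G(h+\kappa y)/y$ is strictly decreasing, and it equals $1$ at $M_*(h)$. So the right inequality gives $M\le M_*(h)$. The left one reads $M_G(Ch+\kappa CM)\le CM$, and gives $CM\ge M_*(Ch)$. Finally, $M_*(h)$ decreases to the largest zero-field solution of (2.2) as $h\downarrow0$, which covers $h=0$.

The right inequality in (4.12) follows from (4.7) and $b\le\kappa M$. For the left one, let $m=m_o(h+b)$ and $\mu=\mathbb Em^2/\mathbb Em$. Proposition 4.4 gives
$$(1-r)\,\mathbb Em\le M\le\mathbb Em\le\mu,\qquad \rho\le\frac{\mu}{1-r}+r .\tag{4.13}$$

*Shortcuts.* Here $t=qX_1$, so $b=\kappa M$ and $r=q\rho\le q$. By (4.13), $r\le q\mu/(1-q)^2$. Apply Lemma 4.5 with $\vartheta=q$, $a=2r$ and $A=2q/(1-q)^2$. Together with (4.7), it gives (4.12) whenever $C^2\ge1+25q/(1-q)^5$. Since $q\le K$ and $1/(1-q)\le e^{2K}$,
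$$1+\frac{25q}{(1-q)^5}\le1+25Ke^{10K}\le e^{25K}.$$
So $C=e^{13K}$ works.

*General traits.* Put
$$\delta=\frac{1-q}2,\qquad A_0=\frac1{\delta^2}+\frac{2B}\delta,\qquad \varepsilon=BA_0M .$$
If $\varepsilon>\delta/2$, then (4.12) holds for any $C\ge2BA_0/\delta$, because $M_G\le1$.

Suppose $\varepsilon\le\delta/2$. Then $BM\le\delta/2$, and (4.6) gives $r\le(q\rho+BM)/(1-\delta/2)$. Hence
$$r\le1-\delta,\qquad r\le(1-\delta)\rho+2BM .$$
Inserting these in (4.13) yields $\rho\le A_0\mu$, and then $r\le A_0\mu$. In particular $B\rho M\le\varepsilon\mu$.

Set $\vartheta=1-\delta/2$, $a=2r+\varepsilon$ and $A=(2+B)A_0$, so that $a\le\min\{2,A\mu\}$. By (4.7) and $M\le\mathbb Em$,
$$(1-B\rho M)\,M\ge M-\varepsilon\,\mathbb Em^2\ge\mathbb E\big[m\,(1-\min\{\vartheta,am\})\big].\tag{4.14}$$
By Lemma 4.5, the right side is at least $M_G(C(h+b))/C$ once $C$ is large in terms of $q$ and $B$.

By (4.6), $h+b\ge(1-B\rho M)w$. Concavity then gives $M_G(C(h+b))\ge(1-B\rho M)M_G(Cw)$, and (4.12) follows. The constant is locally bounded because $q$ and $B$ are continuous in $K>0$. ∎

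Some dependence of $C$ on $K$ is necessary. Take shortcuts on the empty substrate, with $c$ slightly above $1$. Then $M(\beta,0)$ is at most the density of the giant component, which is $O(c-1)$. But as $K\to\infty$, $M_*(\beta,0)$ tends to a quantity of order $\sqrt{c-1}$.

### 4.5 Critical line and critical exponents

For $n\ge1$ we have $1-g_n^2\le\partial_Kg_n\le\binom{n+1}2$. So $\kappa'(\beta)$ is bounded above and away from zero on compact subsets of $(0,\infty)$. Define
$$\beta_c=\inf\{\beta>0:\ \kappa(\beta)\chi_G(\beta)>1\}.$$

For a substrate of bounded degree we also need the estimate
$$M_G(\beta_2,w)-M_G(\beta_1,w)\le\frac Dw\int_{\beta_1}^{\beta_2}\mathbb E\,m_o(\beta,w)^2\,d\beta\qquad(\beta_1<\beta_2).\tag{4.15}$$
To prove it, work on $G_V$. Concavity gives $\sum_x\Gamma_{xy}\le m_y/w$, so by GHS
$$\partial_\beta\sum_xm_x\le\frac2w\sum_{yz\in G_V}J^0_{yz}m_ym_z\le\frac Dw\sum_ym_y^2 .$$
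Integrate in $\beta$, divide by $V$ and let $V\to\infty$.

**Theorem 2.** *The following hold for every substrate as in Section 2.*

(a) *$M(\beta,0)>0$ if and only if $\kappa\chi_G>1$. If $\kappa\chi_G<1$, then*
$$\chi(\beta):=\lim_{h\downarrow0}\frac{M(\beta,h)}h=\frac{\chi_G}{1-\kappa\chi_G}.$$

(b) *If $0<\beta_c<\infty$, then $M(\beta_c,h)\le2\,(h/\kappa(\beta_c))^{1/3}$, and $M(\beta,0)\to0$ as $\beta\to\beta_c$.*

(c) *If moreover the substrate has bounded degree, then $M(\beta,0)\lesssim(\beta-\beta_c)^{1/2}$ as $\beta\downarrow\beta_c$.*

*Proof.* (a) By (4.2), $M_G(w)/w$ decreases strictly from $\chi_G$ to $0$. So (2.2) has a positive solution at $h=0$ exactly when $\kappa\chi_G>1$, and Theorem 1 transfers this to $M$. If $\kappa\chi_G<1$, then (2.2) gives $M_*(h)/h\to\chi_G/(1-\kappa\chi_G)$. The lower bound $M_*(Ch)/(Ch)$ on $M/h$ has the same limit.

(b) The function $\chi_G=\sup_wM_G(w)/w$ is lower semicontinuous in $\beta$. Hence $\kappa\chi_G\le1$ at $\beta_c$, and (4.3) gives
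$$M_G(\beta_c,w)\le\frac w{\kappa(\beta_c)}-\frac18\,\mathbb E\,m_o(\beta_c,w)^3 .\tag{4.16}$$
Take $w=h+\kappa M_*$ and use Jensen's inequality to get $M_*^3\le8h/\kappa$. For each $h>0$, continuity in $\beta$ gives $\limsup_{\beta\to\beta_c}M(\beta,0)\le M(\beta_c,h)$. Now let $h\downarrow0$.

(c) Let $s=\beta-\beta_c\in(0,1]$, $y=M_*(\beta,0)$ and $w=\kappa(\beta)y$. If $w\le4Ds$, then $y\lesssim s$ and we are done. Otherwise put
$$m=m_o(\beta_c,w),\qquad Q=\mathbb Em^2,\qquad \Delta=y-\mathbb Em\ge0 .$$
On $[\beta_c,\beta]$ the integrand in (4.15) is at most $Q+2\Delta$. Hence
$$\Delta\le2DsQ/w\le\mathbb Em/2,$$
and in particular $y^2\le\frac94Q$. By Cauchy–Schwarz, $\mathbb Em^3\ge Q^2/y$. So (4.16) gives
$$\frac{Q^2}{8y}\le\Big(\frac{\kappa(\beta)}{\kappa(\beta_c)}-1\Big)y+\Delta\lesssim sy+\frac{sQ}y\lesssim\frac{sQ}y .$$
Therefore $y^2\lesssim Q\lesssim s$. ∎

We call the substrate *transitive* if $G$ is a fixed weighted graph whose automorphisms act transitively on its vertices. Examples are $\mathbb Z^d$ and the single point.

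**Theorem 3.** *Suppose that the substrate has bounded degree, that $0<\beta_c<\infty$, and that $\mathbb E\chi_o^4<\infty$ at some $\beta_1>\beta_c$. The last condition follows from the first two when the substrate is transitive. Then $\kappa\chi_G=1$ at $\beta_c$, and*
$$M(\beta,0)\asymp(\beta-\beta_c)^{1/2},\qquad M(\beta_c,h)\asymp h^{1/3},\qquad \chi(\beta)\asymp(\beta_c-\beta)^{-1},$$
*as $\beta\downarrow\beta_c$, $h\downarrow0$ and $\beta\uparrow\beta_c$ respectively.*

*Proof.* For a transitive substrate, $m_o=M_G$. Then (4.15) shows that $w/M_G(\beta,w)$ is $D$-Lipschitz in $\beta$, and hence so is $1/\chi_G$. Since $\chi_G(\beta_c)\le1/\kappa(\beta_c)$, the constant $\chi_o=\chi_G$ stays finite slightly above $\beta_c$.

In general, use $m_o\le\chi_ow$ in (4.15), divide by $w$ and let $w\downarrow0$. This shows that $\chi_G$ is Lipschitz on $(0,\beta_1]$. It is also nondecreasing. So $\kappa\chi_G-1$ vanishes at $\beta_c$, and nearby it has the sign and order of $\beta-\beta_c$.

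Local limits of finite graphs obey the mass transport principle [13]: $\mathbb E\sum_vf(G,o,v)=\mathbb E\sum_vf(G,v,o)$ for nonnegative isomorphism-invariant $f$. Hence $\mathbb E\sum_v\langle\sigma_o\sigma_v\rangle\chi_v^3=\mathbb E\chi_o^4$, and (4.3) gives
$$\tfrac18M_G(w)^3\le\chi_Gw-M_G(w)\le\tfrac13w^3\,\mathbb E\chi_o^4 .$$
Take $w=h+\kappa M_*$ with $h\le1$. Since $M_*=M_G(w)\ge\tanh w$, we have $w\lesssim M_*$. We obtain the equation of state
$$\chi_G\,h+(\kappa\chi_G-1)M_*\asymp M_*^3 .\tag{4.17}$$
This gives the first two relations for $M_*$, and Theorem 1 transfers them to $M$. The third follows from Theorem 2(a). ∎

### 4.6 The $\alpha\to0$ scaling

Hastings [7] argued that for rare shortcuts the randomness of the ties can become irrelevant altogether. The next theorem proves this for the magnetization.

**Theorem 4.** *Suppose that the substrate is transitive and that $\beta\mapsto M_G(\beta,0)$ is continuous on a compact interval $I\subset(0,\infty)$. Fix $J$, the law of $N$, and any $C>1$. Then for all sufficiently small $\alpha$,*
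$$M_*(\beta,h)/C\le M(\beta,h)\le M_*(\beta,h)\qquad\text{for all }\beta\in I,\ h\ge0 .$$

*Proof.* It suffices to treat $h>0$. Put $w=h+\kappa M$. We first show that
$$M\ge(1-A_1M^2)\,M_G(w),\tag{4.18}$$
with $A_1$ independent of $\alpha$, $h$ and $\beta\in I$. In the proof of Theorem 1, $m=M_G(h+b)$ is now deterministic. If $\varepsilon\le\delta/2$, then $\mu=m\le M/\delta$, so $am\le AM^2/\delta^2$. Then (4.14) and $m\ge(1-B\rho M)M_G(w)$ give (4.18). If $\varepsilon>\delta/2$, then $M$ is bounded below, and (4.18) holds after increasing $A_1$.

Let
$$\omega=\sup_{\beta\in I}\big[M_G(\beta,4\kappa)-M_G(\beta,0)\big].$$
By Dini's theorem, $\omega\to0$ as $\alpha\to0$. Choose $\zeta>0$ small in terms of $C$ and $A_1$, and then $\alpha$ so small that $\omega\le\zeta\min\{1,C-1\}$. There are three cases.

*Case $M\ge\zeta$.* By concavity and Griffiths,
$$M_*\le M_G(h+\kappa)\le M_G(h)+\omega\le M+\omega\le CM .$$

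*Case $M<\zeta$ and $h\ge\kappa M$.* Here $h+\kappa CM\le\frac{1+C}2w$. By concavity and (4.18),
$$M_G(h+\kappa CM)\le\frac{1+C}2\cdot\frac M{1-A_1\zeta^2}\le CM .$$
Hence $M_*\le CM$.

*Case $M<\zeta$ and $h<\kappa M$.* Let $y=M_G(w)$, so that $M\le y\le2M$ and $w\le2\kappa y$. Put $\Lambda=2(y+\omega)/y\le6\zeta/M$. Then $\Lambda w\le4\kappa$, and therefore
$$M_G(\Lambda w)\le y+\omega=\Lambda y/2 .$$
So (4.2) applies with $\eta=1/2$. For small $\zeta$ it gives
$$\frac{M_G(Cw)}C\le y\Big[1-\frac12\min\Big\{1,\frac{(C^2-1)M^2}{36\zeta^2}\Big\}\Big]\le y\,(1-A_1M^2)\le M .$$
This is (4.12), which again implies $M_*\le CM$. ∎

### 4.7 Three substrates

#### 4.7.1 Empty substrate: the Hebbian graph at finite connectivity

In the normalization of [1], $J=1/\alpha$, and both $N$ and $n$ are Poisson$(\gamma/2)$. Here $M_G(w)=\tanh w$. So $M$ is within a constant factor of the largest solution of
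$$M_*=\tanh(h+\kappa M_*),\qquad \kappa=\frac{\alpha\gamma^2}4\,\mathbb E\,g_{n+1},$$
where the clique correlations are taken at coupling $\beta/\alpha$.

The exact critical line is $\kappa=1$. A transition at finite temperature occurs if and only if $\alpha\gamma^2>4$, and it then has the exponents of Theorem 3. This confirms the qualitative picture of [1]. Their rule that $\beta_c$ is the inverse of the mean coupling would give $\beta_c=4/\gamma^2$. That value is not exact in general, but it is recovered as $\alpha\to\infty$.

#### 4.7.2 Lattices: the Newman–Watts small world

Let $G_V$ be a $d$-dimensional torus with unit weights, so that $G=\mathbb Z^d$. The product $\kappa\chi_G$ tends to $0$ as $\beta\to0$ and to infinity as $\beta\to\infty$. So Theorem 3 applies for every $d\ge1$ and every $\alpha>0$. The spontaneous magnetization of $\mathbb Z^d$ is continuous in $\beta$ [21, 22, 23], so Theorem 4 applies too.

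Because the constant in Theorem 1 does not depend on $\alpha$, the exponents of the lattice control the dependence on $\alpha$. Let $\beta_0<\infty$ be the critical point of the lattice. Suppose that $\chi_G\asymp(\beta_0-\beta)^{-\gamma_0}$ and $M_G(\beta_0,h)\asymp h^{1/\delta_0}$, with $\delta_0>1$. Since $\kappa\asymp\alpha$, as $\alpha\to0$ we obtain
$$\beta_0-\beta_c\asymp\alpha^{1/\gamma_0},\qquad M(\beta_0,0)\asymp\alpha^{1/(\delta_0-1)} .$$
With the planar values $\gamma_0=7/4$ [24] and $\delta_0=15$ [25], the two powers are $4/7$ and $1/14$.

#### 4.7.3 Hubs: scale-free exponents

Let the substrate be a disjoint union of stars with unit weights. Suppose that the size $Y$ of the star containing the root satisfies $\mathbb P(Y>y)\asymp y^{2-\tau}$, with $3<\tau<5$.

Correlations between distinct spins of a star equal $\tanh\beta$ or $\tanh^2\beta$. So $\chi_o\asymp Y$, and $\chi_G$ is finite and Lipschitz. Use the lower bound in (4.3), and repeat the proof of its upper bound with $|U_4|\le4$. For small $w$ this gives
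$$\chi_Gw-M_G(w)\asymp\mathbb E\min\{Yw,(Yw)^3\}\asymp w^{\tau-2}.$$
So (4.17) holds with $M_*^{\tau-2}$ on the right. If $\beta_c<\infty$, Theorem 1 yields
$$M(\beta,0)\asymp(\beta-\beta_c)^{1/(\tau-3)},\qquad M(\beta_c,h)\asymp h^{1/(\tau-2)} .$$
These are the exponents known for scale-free configuration models [10]. Thus Theorem 3 needs some condition on the substrate, while Theorem 1 also covers other universality classes.

## 5. Conclusion

On any sparse substrate with a local limit, random shared traits whose sizes have a finite fourth moment act as a Curie–Weiss coupling of strength $\kappa$. The replacement is exact for the critical line and the paramagnetic susceptibility. For the magnetization it is correct up to a factor that depends only on the strength and size distribution of the traits. The critical behaviour of the magnetization can therefore be read from the response of the substrate to a uniform field.

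All results concern the limit $V\to\infty$ taken before $h\downarrow0$. We have not treated the finite-size critical window, the specific heat, or the susceptibility in the ordered phase. The proofs also depend on the GHS inequality and the Lee–Yang theorem, so they do not cover anti-imitative ties.
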